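\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\EZ}{\mathcal{E}_0}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp dimension-free inequalities for the logarithmic energy distance of Hilbert-valued random elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Henze and Jim\'enez-Gamero proved that, under logarithmic moment conditions, the logarithmic energy distance $\EZ(P,Q)$ of two distributions on a separable Hilbert space vanishes only if $P=Q$. We strengthen this characterization to inequalities that hold for all $P$ and $Q$, with absolute constants. For each ball $B$ and its concentric dilate $\lambda B$, $\lambda>1$, we show that $P(B)-Q(\lambda B)\le C\,\EZ(P,Q)^{\theta(\lambda)}$, where $\theta(\lambda)=\frac2\pi\arctan\lambda-\frac12$. In infinite dimension this exponent is the best possible for every $\lambda$. We also construct a single coupling $(X,Y)$ of $P$ and $Q$ such that $\PP(X\in B,\,Y\notin(1+\varepsilon)B)\le3\,\EZ(P,Q)^{\varepsilon^2/100}$ for all balls $B$ and all $\varepsilon\in(0,1]$, and we prove that the order $\varepsilon^2$ is optimal. The results give bounds for the logarithmic Gini covariance that are uniform in the number of populations, and a version of the characterization theorem in growing dimension. They extend to the spaces $L_p$, $1\le p\le2$, where the exact exponent is $\theta(\lambda^{p/2})$.
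\end{abstract}

\section{Introduction}\label{secintro}

Let $P$ and $Q$ be Borel probability measures on a real separable Hilbert space $(\HH,\|\cdot\|)$, and let $X,X'\sim P$ and $Y,Y'\sim Q$ be independent. If
\begin{equation}\label{eqmom}
\log\|X-X'\|,\quad\log\|Y-Y'\|\quad\text{and}\quad\log\|X-Y\|\quad\text{are integrable},
\end{equation}
the logarithmic energy distance of $P$ and $Q$ is
\begin{equation}\label{eqdef}
\EZ(P,Q)=2\BE\log\|X-Y\|-\BE\log\|X-X'\|-\BE\log\|Y-Y'\|.
\end{equation}
Henze and Jim\'enez-Gamero \cite{HJG} studied this functional as the boundary case $\alpha\downarrow0$ of the energy distances with kernel $\|x-y\|^\alpha$ (see \cite{SR}). Their main result \cite[Theorem~2.1]{HJG} says that, under \eqref{eqmom}, $\EZ$ is nonnegative and
\begin{equation}\label{eqchar}
\EZ(P,Q)=0\qquad\Longleftrightarrow\qquad P=Q.
\end{equation}
For Euclidean spaces, see also Mattner \cite{Ma}. Characterizations of the same kind for other kernels on infinite-dimensional spaces are due to Lyons \cite{Ly}, Guella \cite{Gu}, and Ziegel, Ginsbourger and D\"umbgen \cite{ZGD}.

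Statement \eqref{eqchar} gives no information if $\EZ(P,Q)$ is small but positive. In a fixed Euclidean space, there are inequalities that bound transport distances in terms of energies; see Chafa\"{\i}, Hardy and Ma\"{\i}da \cite{CHM} for Coulomb kernels and Modeste and Dombry \cite{MD} for power kernels. For power kernels, the exponents necessarily deteriorate with the dimension \cite{CFFM}. For the logarithmic energy, Ledoux and Popescu \cite{LP} showed that a Pinsker-type bound on the Kolmogorov distance fails already on the line.

We ask what a small value of $\EZ(P,Q)$ implies when nothing else is known about $P$, $Q$ or the dimension. It does not imply closeness in the Prokhorov or Wasserstein metric. Indeed, Theorem~\ref{thmcouplingsharp} exhibits uniformly bounded distributions with arbitrarily small $\EZ$ whose supports are at distance at least one. What $\EZ$ does control is the probability of balls. By a ball we mean a set $B=B(a,r)=\{x:\|x-a\|\le r\}$ with $r>0$, and we write $\lambda B=B(a,\lambda r)$. We prove three results.

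First, there is an absolute constant $C$ such that
\begin{equation}\label{eqmain}
P(B)-Q(\lambda B)\le C\,\EZ(P,Q)^{\theta(\lambda)},\qquad \theta(\lambda)=\frac2\pi\arctan\lambda-\frac12,
\end{equation}
for all $P$, $Q$, all balls $B$ and all $\lambda>1$. If $\dim\HH=\infty$, there is no $\lambda$ for which the exponent can be increased. The function $\theta$ grows from $0$ to $1/2$, and $\theta(1+\varepsilon)\sim\varepsilon/\pi$ as $\varepsilon\downarrow0$.

Second, $P$ and $Q$ have a coupling $(X,Y)$ such that
\begin{equation}\label{eqmain2}
\PP\bigl(X\in B,\ Y\notin(1+\varepsilon)B\bigr)\le3\,\EZ(P,Q)^{\varepsilon^2/100}
\end{equation}
for all balls $B$ and all $\varepsilon\in(0,1]$ simultaneously. We show that the passage from the order $\varepsilon$ in \eqref{eqmain} to the order $\varepsilon^2$ in \eqref{eqmain2} is unavoidable. If $\EZ(P,Q)=0$, then \eqref{eqmain2} forces $X=Y$ almost surely, so \eqref{eqchar} is a special case. Neither inequality needs \eqref{eqmom}, since we work with an extension of $\EZ$ to all pairs of distributions.

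Third, we contribute to questions raised in \cite[Section~8]{HJG}. For arbitrary sequences of distributions, in any dimensions, we determine when $\EZ(P_n,Q_n)\to0$, assuming only a uniform version of \eqref{eqmom}. We also find the exact exponent in \eqref{eqmain} for the Banach spaces $L_p$, $1\le p\le2$.

Both proofs start from the Gaussian-kernel representation of $\EZ$ in \cite{HJG}. For \eqref{eqmain}, we approximate a step function by functions holomorphic in a strip. Our approximant is modelled on Kaiser's window \cite{KS}; the corresponding problem for polynomials and entire functions is treated in \cite{EY}. The number $2\theta(\lambda)$ is a harmonic measure, as is typical for exponents in stable analytic continuation \cite{Tr}. For \eqref{eqmain2}, we combine random projections \cite{JL}, used as coarse distance sketches in the spirit of \cite{KOR}, with the maximal coupling of Markov chains \cite{Gr}.

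Sections~\ref{secballs} and~\ref{seccoupling} prove \eqref{eqmain} and \eqref{eqmain2}, respectively, together with their optimality. Section~\ref{secgini} deals with the logarithmic Gini covariance, Section~\ref{secasy} with growing dimension, and Section~\ref{seclp} with $L_p$-spaces. Section~\ref{secopen} lists some questions that remain open. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\section{Logarithmic energy distance and balls in Hilbert spaces}\label{secballs}

Put $\mu=P-Q$ and
\[
M_z^2(P,Q)=\iint\E^{-z\|x-y\|^2}\,\mu(\D x)\,\mu(\D y),\qquad z>0.
\]
The Gaussian kernel is positive definite \cite{Sch}, and $M_z(P,Q)$ is the distance between the mean embeddings of $P$ and $Q$ in its reproducing kernel Hilbert space. Under \eqref{eqmom}, Frullani's formula and Fubini's theorem give
\begin{equation}\label{eqrep}
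\EZ(P,Q)=\frac12\int_0^\infty M_z^2(P,Q)\,\frac{\D z}{z};
\end{equation}
see the proof of \cite[Theorem~2.1]{HJG}. From now on, \eqref{eqrep} is the definition of $\EZ(P,Q)\in[0,\infty]$ for arbitrary $P$ and $Q$. This quantity does not change if the same translation or dilation is applied to both distributions.

\subsection{The inequality}

We begin with a bound for radial test functions. Let $S=\{v\in\mathbb C:|\im v|<\pi/2\}$. Double integrals over plane domains are taken with respect to area.

\begin{proposition}\label{propradial}
Let $f$ be holomorphic on $S$ with $\iint_S|f'|^2<\infty$. Suppose that $f$ is real and bounded on $\R$ and has a limit $f(-\infty)$. If $\EZ(P,Q)<\infty$, then
\[
\Bigl(\int f\bigl(\log\|x\|^2\bigr)\,\mu(\D x)\Bigr)^2\le\frac2\pi\,\EZ(P,Q)\iint_S|f'|^2 .
\]
\end{proposition}

\begin{proof}
Let $\ell(z)=\int\E^{-z\|x\|^2}\mu(\D x)$. The Cauchy--Schwarz inequality in the reproducing kernel Hilbert space gives $|\ell(z)|\le M_z(P,Q)$. For $k\ge1$, put $\phi_k(z)=-2\E^{-z}L^{(1)}_{k-1}(2z)$, where
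\[
L^{(1)}_{k-1}(t)=\sum_{j=1}^k\binom kj\frac{(-t)^{j-1}}{(j-1)!}
\]
is the Laguerre polynomial. The orthogonality relations of these polynomials and termwise integration yield
\[
\int_0^\infty\phi_k(z)\phi_l(z)\,z\,\D z=k\,\mathbf 1\{k=l\},\qquad
\int_0^\infty\E^{-zu}\phi_k(z)\,\D z=\Bigl(\frac{u-1}{u+1}\Bigr)^k-1,\quad u\ge0.
\]
Let $w(x)=(\|x\|^2-1)/(\|x\|^2+1)\in[-1,1)$ and $m_k=\int w^k\,\D\mu$. Since $\mu(\HH)=0$, we have $m_k=\int_0^\infty\ell(z)\phi_k(z)\,\D z$. The functions $z\phi_k(z)/\sqrt k$ are orthonormal in $L^2(\D z/z)$, so Bessel's inequality shows that
\[
\sum_{k\ge1}\frac{m_k^2}{k}\le\int_0^\infty\ell(z)^2\,\frac{\D z}z\le2\EZ(P,Q).
\]
The map $v\mapsto\tanh(v/2)$ takes $S$ conformally onto the unit disc, and it takes $\log\|x\|^2$ to $w(x)$. Write $f(v)=F(\tanh(v/2))$ with $F(\zeta)=\sum_kF_k\zeta^k$. By conformal invariance of the Dirichlet integral, $\pi\sum_kkF_k^2=\iint_S|f'|^2$. For $0<s<1$, we obtain
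\[
\Bigl(\int F(sw)\,\D\mu\Bigr)^2=\Bigl(\sum_{k\ge1}F_ks^km_k\Bigr)^2\le\sum_{k\ge1}kF_k^2\,\sum_{k\ge1}\frac{m_k^2}k .
\]
Now let $s\uparrow1$ and use dominated convergence.
\end{proof}

With a ratio $\lambda>1$ we associate the numbers
\begin{equation}\label{eqgamma}
b=\log\lambda,\qquad\gamma=\pi\theta(\lambda)=2\arctan\lambda-\frac\pi2\in\Bigl(0,\frac\pi2\Bigr).
\end{equation}
They satisfy $\cos\gamma=2\lambda/(1+\lambda^2)=1/\cosh b$.

\begin{theorem}\label{thmballs}
There is an absolute constant $C$ such that, for all distributions $P,Q$ on $\HH$, all balls $B$ and all $\lambda>1$,
\[
P(B)-Q(\lambda B)\le C\,\EZ(P,Q)^{\theta(\lambda)} .
\]
\end{theorem}

\begin{proof}
It suffices to show that, for every real $n>0$,
\begin{equation}\label{eqgoal}
\EZ(P,Q)\le\E^{-\pi n}\qquad\Longrightarrow\qquad P(B)-Q(\lambda B)\le C\E^{-\gamma n}.
\end{equation}
This is trivial if $\gamma n<2$. If $\gamma n\ge2$ and $\gamma>\pi/2-1/n$, we decrease $\lambda$ until $\gamma=\pi/2-1/n$. This does not decrease $P(B)-Q(\lambda B)$, and it lowers $\gamma n$ by less than one. Hence we may assume that
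\[
\kappa:=\min(\gamma,\pi/2-\gamma)\ge1/n .
\]
By invariance, we may also assume that $B=B(0,\lambda^{-1/2})$. In terms of $v=\log\|x\|^2$, the balls $B$ and $\lambda B$ are then given by $v\le-b$ and $v\le b$.

\emph{The test function.} The cosine maps the strip $|\re\tau|<\pi/2$ onto the right half-plane, identifying only $\tau$ with $-\tau$. The function $\sinh(n\tau)/\sin\tau$ is even and holomorphic on this strip. Therefore
\[
\Phi(\cos\tau)=\frac{\sinh(n\tau)}{\sin\tau}
\]
defines a holomorphic function $\Phi$ on the right half-plane. As $\re\cosh v>0$ on $S$, we can put
\[
g(v)=\Phi(\cos\gamma\,\cosh v),\qquad A=\int_0^bg(u)\,\D u,\qquad f(v)=\frac1{2A}\int_v^bg(u)\,\D u,\qquad v\in S.
\]
The function $g$ is even, real on $\R$ and positive on $[-b,b]$. Thus $f$ decreases on $[-b,b]$ from $1$ to $0$. Under the substitution $\cos\gamma\,\cosh v=\cos\tau$, we have
\begin{equation}\label{eqsubst}
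\Bigl(g(v)\frac{\D v}{\D\tau}\Bigr)^2=\frac{\sinh^2(n\tau)}{\cos^2\tau-\cos^2\gamma}=\frac{\sinh^2(n\tau)}{\sin(\gamma-\tau)\sin(\gamma+\tau)} .
\end{equation}
For $\gamma-1/(2n)\le\tau\le\gamma$, we have $\sinh(n\tau)\ge c\E^{\gamma n}$, $\sin(\gamma-\tau)\le1/(2n)$ and $\sin(\gamma+\tau)\le\sin(2\gamma)+1/(2n)\le3\kappa$. Hence
\begin{equation}\label{eqA}
A=\int_0^\gamma\frac{\sinh(n\tau)\,\D\tau}{\sqrt{\sin(\gamma-\tau)\sin(\gamma+\tau)}}\ge\frac{c\,\E^{\gamma n}}{\sqrt{n\kappa}} .
\end{equation}

\emph{The approximation error.} For real $v\ge b$, the substitution $\cos\gamma\,\cosh v=\cosh t$, $t\ge0$, gives
\[
g(v)\,\D v=\frac{\sin(nt)\,\D t}{\sqrt{\cosh^2t-\cos^2\gamma}} .
\]
The factor multiplying $\sin(nt)$ is integrable and decreases from $1/\sin\gamma$ to $0$. So $f$ has limits at $\pm\infty$, and the second mean value theorem yields $|\int_b^vg|\le2/(n\sin\gamma)$. Since $g$ is even, it follows that
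\begin{equation}\label{eqsandwich}
\mathbf 1\{v\le-b\}-\eta\le f(v)\le\mathbf 1\{v\le b\}+\eta,\qquad-\infty\le v<\infty,
\end{equation}
where, by \eqref{eqA}, $\sin\gamma\ge2\kappa/\pi$ and $n\kappa\ge1$,
\[
\eta:=\frac1{An\sin\gamma}\le C\E^{-\gamma n}.
\]

\emph{The Dirichlet integral.} The map $v\mapsto\cos\gamma\,\cosh v$ is injective on $S\cap\{\re v>0\}$. The cosine maps $\{0<\re\tau<\pi/2\}$ bijectively onto the right half-plane with $[1,\infty)$ removed. Writing $\tau=\sigma+\I t$, we have $|\sinh(n\tau)|\le\E^{n\sigma}$, and \eqref{eqsubst} gives
\[
\iint_S|g|^2\le2\int_0^{\pi/2}\E^{2n\sigma}\int_\R\frac{\D t}{|\sin(\gamma-\tau)\sin(\gamma+\tau)|}\,\D\sigma .
\]
For real $\alpha$, $|\sin(\alpha+\I t)|^2\ge\sin^2\alpha+t^2$. By the Cauchy--Schwarz inequality, and since $\kappa\le\gamma+\sigma\le\pi-\kappa$, the inner integral is at most
\[
\frac{\pi}{\sqrt{|\sin(\gamma-\sigma)|\sin(\gamma+\sigma)}}\le\frac C{\sqrt{\kappa|\sigma-\gamma|}} .
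\]
The range $|\sigma-\gamma|\ge\kappa/2$ therefore contributes at most $C\E^{\pi n}/(n\kappa)$. On the remaining range $\sigma\le(\pi-\kappa)/2$, so its contribution is at most $C\E^{\pi n-n\kappa}\le C\E^{\pi n}/(n\kappa)$. Together with \eqref{eqA}, this gives
\[
\iint_S|f'|^2=\frac1{4A^2}\iint_S|g|^2\le C\E^{(\pi-2\gamma)n}.
\]

Finally, \eqref{eqsandwich} and Proposition~\ref{propradial} yield
\[
P(B)-Q(\lambda B)\le2\eta+\int f\bigl(\log\|x\|^2\bigr)\,\mu(\D x)\le C\E^{-\gamma n}\Bigl(1+\sqrt{\E^{\pi n}\EZ(P,Q)}\Bigr),
\]
which proves \eqref{eqgoal}.
\end{proof}

\subsection{Optimality of the exponent}

The exponent in Theorem~\ref{thmballs} cannot be improved, even if the constant may depend on $\lambda$ and the moment conditions of \cite{HJG} are imposed.

\begin{theorem}\label{thmsharp}
Let $\dim\HH=\infty$, let $B$ be a ball, and let $\lambda>1$, $\theta'>\theta(\lambda)$ and $C'>0$. Then there are distributions $P,Q$ that satisfy \eqref{eqmom}, are concentrated on a finite-dimensional subspace, and fulfil
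\[
P(B)-Q(\lambda B)>C'\,\EZ(P,Q)^{\theta'} .
\]
\end{theorem}

\begin{proof}
We may take $B=B(0,\lambda^{-1/2})$. With $b$ and $\gamma$ as in \eqref{eqgamma}, choose $\beta\in(0,\pi/2)$ such that $2\beta\theta'>\gamma$. In this proof, constants may depend on $\lambda$, $\beta$, $\theta'$ and $C'$. For $t\in\R$, define $v(t)\ge b$ by $\cos\gamma\,\cosh v(t)=\cosh t$, and put
\[
\omega(t)=\tanh^2\frac{v(t)}2=\frac{\cosh t-\cos\gamma}{\cosh t+\cos\gamma},\qquad\psi(t)=\frac{c_0\,\E^{-t^2}}{\sqrt{\omega(t)}},
\]
where $c_0$ makes $\psi$ a probability density. Note that $\omega(t)\ge\omega(0)>0$ and $v(t)\le C+|t|$.

Fix a real $n\ge0$. Let $T$ have density $\psi$. Given $T$, let $V=-v(T)$ with probability $(1+\cos(nT))/2$, and $V=v(T)$ otherwise. Let $e_1,e_2,\ldots$ be orthonormal, and let $J$ be uniform on $\{1,\ldots,N\}$ and independent of $V$. We denote the distributions of $\E^{V/2}e_J$ and $\E^{-V/2}e_J$ by $P_N$ and $Q_N$. Since $|V|>b$ almost surely,
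\begin{equation}\label{eqdisc}
P_N(B)-Q_N(\lambda B)=\widehat\psi(n),\qquad Q_N(B)-P_N(\lambda B)=-\widehat\psi(n),
\end{equation}
where $\widehat\psi(n)=\BE\cos(nT)$ is the Fourier transform of the even function $\psi$.

To check \eqref{eqmom}, let $s=\E^{\pm v(t)/2}$ and $s'=\E^{\pm v(t')/2}$, with arbitrary signs. As $\cosh t=\frac12(s^2+s^{-2})\cos\gamma$, the mean value theorem gives
\[
\tfrac12|t^2-t'^2|\le|\cosh t-\cosh t'|\le|s-s'|\,\E^{C(1+|t|+|t'|)}.
\]
Hence $\bigl|\log\|se_i-s'e_j\|\bigr|\le\bigl|\log|t^2-t'^2|\bigr|+C(1+|t|+|t'|)$ for all $i,j$. This bound is integrable with respect to $\psi(t)\psi(t')\,\D t\,\D t'$.

In particular, pairs with $i=j$ contribute $O(1/N)$ to \eqref{eqdef}. For $i\ne j$, put $w=(s^2-1)/(s^2+1)$ and define $w'$ likewise. Then
\[
2\log\|se_i-s'e_j\|=\log(s^2+s'^2)=\log\frac{2}{(1-w)(1-w')}-\sum_{k\ge1}\frac{(ww')^k}k .
\]
The first term on the right is integrable and cancels in \eqref{eqdef}. The series is dominated by the integrable function $-\log(1-|w|)$. Therefore
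\begin{equation}\label{eqlimit}
\lim_{N\to\infty}\EZ(P_N,Q_N)=\frac12\sum_{k\ge1}\frac{m_k^2}k,\qquad m_k=\BE\tanh^k(V/2)-\BE\tanh^k(-V/2).
\end{equation}
Here $m_k=0$ for even $k$, and
\[
m_{2j+1}=-2c_0\int_\R\omega(t)^j\,\E^{-t^2+\I nt}\,\D t,\qquad j\ge0.
\]
On $S$, the function $\omega$ is holomorphic and $|\omega|<1$. So we may move the path of integration to the line $t=u+\I\beta$, $u\in\R$. On this line,
\[
1-|\omega(t)|^2=\frac{4\cos\gamma\,\re\cosh t}{|\cosh t+\cos\gamma|^2}\ge\frac{\cos\gamma\cos\beta}{\cosh u}.
\]
Minkowski's integral inequality now gives
\begin{equation}\label{eqsmall}
\Bigl(\sum_{j\ge0}m_{2j+1}^2\Bigr)^{1/2}\le C\E^{-\beta n}\int_\R\E^{-u^2}\sqrt{\cosh u}\,\D u\le C\E^{-\beta n}.
\end{equation}

Suppose that the assertion is false. Then \eqref{eqdisc}--\eqref{eqsmall} imply $|\widehat\psi(n)|\le C\E^{-2\beta\theta'n}$ for all $n\ge0$. By Fourier inversion, $\psi$ extends holomorphically to the strip $|\im t|<2\beta\theta'$, which contains $\I\gamma$. On $\R$, however, $\psi^2$ agrees with the meromorphic function $c_0^2\E^{-2t^2}/\omega(t)$, which has a pole at $\I\gamma$. This contradicts the identity theorem.
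\end{proof}

Since $\theta(\lambda)\to0$ as $\lambda\downarrow1$, Theorem~\ref{thmsharp} also shows that the dilation is needed: in infinite dimension, $P(B)-Q(B)$ is not bounded by a constant multiple of any positive power of $\EZ(P,Q)$.

\section{One coupling for all balls}\label{seccoupling}

A coupling of $P$ and $Q$ is a pair $(X,Y)$, in general dependent, with $X\sim P$ and $Y\sim Q$. Every coupling satisfies $P(B)-Q(\lambda B)\le\PP(X\in B,\,Y\notin\lambda B)$. In this section we make the right-hand side small for all centres and all radii at once.

\subsection{Construction of the coupling}

\begin{theorem}\label{thmcoupling}
Any two distributions $P,Q$ on $\HH$ have a coupling $(X,Y)$ such that, for all balls $B$ and all $\varepsilon\in(0,1]$,
\[
\PP\bigl(X\in B,\ Y\notin(1+\varepsilon)B\bigr)\le3\,\EZ(P,Q)^{\varepsilon^2/100},
\]
and the same bound holds with $X$ and $Y$ interchanged.
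\end{theorem}

\begin{proof}
We may assume $\EZ(P,Q)<1$. Fix an integer $K\ge2$, and put
\[
\delta=\max\{\EZ(P,Q),1/K\},\qquad d=\lceil\log(1/\delta)\rceil .
\]
We write $|\cdot|$ for the Euclidean norm on $\R^d$ and $\varphi_s$ for the density of ${\rm N}(0,sI_d)$.

\emph{A noisy projection.} Let $(e_j)$ be an orthonormal basis of $\HH$, and let $G=(g_j)$ be a sequence of independent ${\rm N}(0,I_d)$ vectors. Put $G(x)=\sum_j\langle x,e_j\rangle g_j$ if the series converges, and $G(x)=0$ otherwise. This is jointly measurable in $(G,x)$. For fixed $x,y$, the vector $G(x)-G(y)$ has distribution ${\rm N}(0,\|x-y\|^2I_d)$.

Let $X\sim P$, the sequence $G$ and a standard Brownian motion $W$ in $\R^d$ be independent, and put
\[
Z_k=G(X)+W(2^k),\qquad -K\le k\le K.
\]
Define $Y\sim Q$, $G'$ and $Z'_k$ in the same way. The joint distribution of the two systems will be chosen below. For a given value of $G$, let
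\[
p_k=\int\varphi_{2^k}(\,\cdot-G(x))\,P(\D x),\qquad q_k=\int\varphi_{2^k}(\,\cdot-G(x))\,Q(\D x),\qquad h_k=p_k-q_k.
\]
Thus $p_k$ and $q_k$ are the conditional densities of $Z_k$ and $Z_k'$ when $G$ and $G'$, respectively, take this value. With $s=2^k$,
\[
\int_{\R^d}h_k^2=(4\pi s)^{-d/2}\iint\E^{-|G(x)-G(y)|^2/(4s)}\,\mu(\D x)\,\mu(\D y).
\]
Let $f_d$ be the $\chi^2_d$ density. By Stirling's inequality, $tf_d(t)\le df_d(d)\le\sqrt{d/(4\pi)}$ for all $t>0$. Taking expectations and using \eqref{eqrep}, we get
\begin{equation}\label{eqL2}
\BE\int_{\R^d}h_k^2=(4\pi s)^{-d/2}\int_0^\infty M^2_{t/(4s)}(P,Q)f_d(t)\,\D t\le(4\pi s)^{-d/2}\sqrt{d/\pi}\;\delta .
\end{equation}

\emph{Matching the two chains.} The following is a version of the maximal coupling of \cite{Gr}. Put $a_{-K}=p_{-K}$, $b_{-K}=q_{-K}$ and, for $k>-K$,
\[
a_k=h_{k-1}^+*\varphi_{2^{k-1}},\qquad b_k=h_{k-1}^-*\varphi_{2^{k-1}}.
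\]
Since $h_k=h_{k-1}*\varphi_{2^{k-1}}$, we have $a_k-b_k=h_k$ for all $k$. Using independent randomization, define a time $\sigma\in\{-K,\ldots,K,\infty\}$ as follows. If $\sigma\ge k$, we set $\sigma=k$ with probability $\min(a_k,b_k)/a_k$, evaluated at $(G,Z_k)$. The increments of $W$ after time $2^k$ are independent of $G$, $Z_k$ and all decisions up to step $k$. Hence, by induction on $k$, the conditional sub-probability density of $Z_k$ given $G$ equals
\begin{equation}\label{eqdens}
a_k\ \text{ on }\{\sigma\ge k\},\qquad\min(a_k,b_k)\ \text{ on }\{\sigma=k\},\qquad h_k^+\ \text{ on }\{\sigma>k\}.
\end{equation}
Define $\sigma'$ for the second system, with the probabilities $\min(a_k,b_k)/b_k$. The corresponding densities are $b_k$, $\min(a_k,b_k)$ and $h_k^-$.

Let $\Theta=(\sigma,G,Z_\sigma,\ldots,Z_K)$ if $\sigma\le K$, and $\Theta=\infty$ otherwise. Define $\Theta'$ likewise. The densities on $\{\sigma=k\}$ and $\{\sigma'=k\}$ agree, and the later increments are independent of the past and have the same distribution in both systems. Thus $\Theta$ and $\Theta'$ have the same distribution. All spaces involved are standard Borel, so we can draw a common value $\Theta=\Theta'$ and then draw each system from its conditional distribution given this value. Each system keeps its distribution, and
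\begin{equation}\label{eqagree}
G=G'\quad\text{and}\quad Z_k=Z_k'\qquad\text{on }\{\sigma\le k\}.
\end{equation}

\emph{The estimate for one ball.} Let $B=B(a,r)$ and $\varepsilon\in(0,1]$. Let $k$ be the integer for which $s=2^k\in[r^2,2r^2)$, and suppose that $|k|\le K$. Put $v=(1+\varepsilon/3)(r^2+s)$. By \eqref{eqagree}, the event $\{X\in B,\,Y\notin(1+\varepsilon)B\}$ is contained in the union of
\begin{align*}
A_1&=\{X\in B,\ |Z_k-G(a)|^2>dv\},\\
A_2&=\{Y\notin(1+\varepsilon)B,\ |Z_k'-G'(a)|^2\le dv\},\\
A_3&=\{\sigma>k,\ |Z_k-G(a)|^2\le dv\}.
\end{align*}
Each of these events involves only one of the two systems. Given $X$, the variable $|Z_k-G(a)|^2$ is distributed as $(\|X-a\|^2+s)\chi_d^2$, and similarly for $Y$. Since $s<2r^2$,
\[
\frac{v}{(1+\varepsilon)^2r^2+s}\le\frac{1+\varepsilon/3}{1+2\varepsilon/3}\le1-\frac\varepsilon5 .
\]
The Chernoff bounds $\PP(\chi_d^2\ge d(1+t))\le\E^{-dt^2/8}$ and $\PP(\chi_d^2\le d(1-t))\le\E^{-dt^2/4}$, valid for $0<t<1$, now give
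\[
\PP(A_1)+\PP(A_2)\le\E^{-d\varepsilon^2/72}+\E^{-d\varepsilon^2/100}\le2\delta^{\varepsilon^2/100}.
\]
By \eqref{eqdens}, $\PP(A_3)$ is the expected integral of $h_k^+$ over a ball of radius $\sqrt{dv}$ in $\R^d$. The volume of this ball is at most $(2\pi\E v)^{d/2}/\sqrt{\pi d}$, and $v\le8s/3$. The Cauchy--Schwarz inequality and \eqref{eqL2} yield
\[
\PP(A_3)^2\le\Bigl(\frac{4\E}3\Bigr)^{d/2}\frac\delta\pi\le\frac{2^d\delta}\pi\le\delta^{1-\log2}.
\]
Hence $\PP(A_3)\le\delta^{1/7}$, and $\PP(X\in B,\,Y\notin(1+\varepsilon)B)\le3\delta^{\varepsilon^2/100}$. The construction is symmetric, so $X$ and $Y$ may be interchanged.

\emph{Passage to the limit.} The set of joint distributions with marginals $P$ and $Q$ is weakly compact. Let $(X,Y)$ now have the distribution of a subsequential limit of the above couplings as $K\to\infty$. By the portmanteau theorem,
\[
\PP\bigl(\|X-a\|<r',\ \|Y-a\|>(1+\varepsilon)r'\bigr)\le3\,\EZ(P,Q)^{\varepsilon^2/100}
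\]
for all $a\in\HH$, $r'>0$ and $\varepsilon\in(0,1]$, and likewise with $X$ and $Y$ interchanged. Letting $r'\downarrow r$ and applying Fatou's lemma completes the proof.
\end{proof}

We recover the characterization theorem of \cite{HJG}, without moment conditions.

\begin{corollary}\label{corchar}
For arbitrary distributions $P,Q$ on $\HH$, we have $\EZ(P,Q)=0$ if and only if $P=Q$.
\end{corollary}

\begin{proof}
Consider the balls with rational radius and centre in a countable dense set. If $x\ne y$, one of them satisfies $x\in B$ and $y\notin2B$. So if $\EZ(P,Q)=0$, the coupling of Theorem~\ref{thmcoupling} has $X=Y$ almost surely. The converse is clear from \eqref{eqrep}.
\end{proof}

\subsection{Optimality of the order $\varepsilon^2$}

\begin{theorem}\label{thmcouplingsharp}
Let $\dim\HH=\infty$ and $0<\delta\le1/3$. There are distributions $P,Q$ on $B(0,\sqrt2)$ that satisfy \eqref{eqmom} and $\EZ(P,Q)\le\delta$, whose supports are at distance at least one, and which have the following property. For every coupling $(X,Y)$ and every $\varepsilon\in(0,1/36]$, there is a ball $B$ with
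\[
\PP\bigl(X\in B,\ Y\notin(1+\varepsilon)B\bigr)\ge c\,\delta^{C\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Put $N=\lceil3/\delta\rceil$ and $m=\lceil8\log(2N^2)\rceil$, so that $36\le m\le C\log(1/\delta)$. We regard $\R^m$ as a subspace of $\HH$. By Hoeffding's inequality, two independent uniform points of $\{\pm m^{-1/2}\}^m$ have inner product greater than $1/2$ with probability at most $\E^{-m/8}$. A union bound thus provides unit vectors $x_1,\ldots,x_{2N}\in\R^m$ with $\|x_i-x_j\|\ge1$ for $i\ne j$.

Let $U$ be uniform on the unit circle of a plane orthogonal to $\R^m$, and let $\nu_j$ be the distribution of $x_j+U$. For an independent copy $U'$, we have $\BE\log\|U-U'\|=0$, and therefore $\EZ(\nu_i,\nu_j)\le\log8$. For signs $\epsilon_1,\ldots,\epsilon_N$, let $P$ and $Q$ be the positive and negative parts of
\[
\frac1N\sum_{i=1}^N\epsilon_i(\nu_{2i-1}-\nu_{2i}).
\]
These distributions satisfy \eqref{eqmom}. As $\EZ(P,Q)$ is a quadratic form in $P-Q$, its average over all signs is $N^{-2}\sum_i\EZ(\nu_{2i-1},\nu_{2i})\le\delta$. We fix signs for which $\EZ(P,Q)\le\delta$.

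Let $(X,Y)$ be any coupling. Independently of it, choose a centre $a\sim{\rm N}(0,I_m/m)$ in $\R^m$, and put $r^2=2+\|a\|^2$ and $B=B(a,r)$. We condition on $(X,Y)$, and we write $x,y$ for the projections of $X,Y$ onto $\R^m$. Then
\[
\|X-a\|^2=r^2-2\langle x,a\rangle,\qquad\|Y-a\|^2=r^2-2\langle y,a\rangle .
\]
Since $x,y$ are unit vectors with $\|x-y\|\ge1$, there are orthonormal $u,u'\in\R^m$ such that $x=pu+qu'$ and $y=-pu+qu'$, where $p\ge1/2$ and $0\le q\le1$. Write $a=\xi u+\zeta u'+a'$ with $a'\perp u,u'$, and consider the event
\[
\frac2{\sqrt m}+18\varepsilon\le\xi\le\frac3{\sqrt m}+18\varepsilon,\qquad|\zeta|\le\frac1{\sqrt m},\qquad\|a'\|^2\le2 .
\]
The three conditions are independent, and the last one has probability at least $1/2$ by Markov's inequality. So the event has probability at least
\[
c\exp\bigl(-\tfrac12(3+18\varepsilon\sqrt m)^2\bigr)\ge c\,\E^{-324m\varepsilon^2}\ge c\,\delta^{C\varepsilon^2}.
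\]
On this event, $\langle x,a\rangle\ge0$, $\langle y,a\rangle\le-9\varepsilon$ and $r^2<6$. Hence $X\in B$ and
\[
\|Y-a\|^2\ge r^2+18\varepsilon>(1+3\varepsilon)r^2\ge(1+\varepsilon)^2r^2.
\]
By Fubini's theorem, some fixed centre $a$ yields the asserted bound.
\end{proof}

\section{Inequalities for the logarithmic Gini covariance}\label{secgini}

Let $P_1,\ldots,P_k$ be distributions on $\HH$, let $p_1,\ldots,p_k$ be positive weights with sum one, and put $\overline P=\sum_jp_jP_j$. By \cite[Theorem~3.1]{HJG}, the logarithmic Gini covariance is
\[
c_{\log}=\sum_{j<l}p_jp_l\,\EZ(P_j,P_l).
\]
If logarithmic moments do not exist, we take this formula as the definition. The next result sharpens \cite[Corollary~3.2]{HJG}, according to which $c_{\log}=0$ only if $P_1=\cdots=P_k$. Its constants depend neither on $k$ nor on the weights.

\begin{corollary}\label{corgini}
For every $\lambda>1$,
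\[
\sum_{j=1}^kp_j\sup_B\bigl\{P_j(B)-\overline P(\lambda B)\bigr\}\le C\,c_{\log}^{\,\theta(\lambda)} .
\]
Moreover, there is a triple $(J,X,Y)$ such that $\PP(J=j)=p_j$, $X$ has distribution $P_j$ given $J=j$, $Y$ has distribution $\overline P$ and is independent of $J$, and
\[
\PP\bigl(X\in B,\ Y\notin(1+\varepsilon)B\bigr)\le3\,c_{\log}^{\,\varepsilon^2/100}
\]
for all balls $B$ and all $\varepsilon\in(0,1]$.
\end{corollary}

\begin{proof}
Vectors $u_j$ in a Hilbert space satisfy $\sum_{j<l}p_jp_l\|u_j-u_l\|^2=\sum_jp_j\|u_j-\overline u\|^2$, where $\overline u=\sum_jp_ju_j$. Applying this to the Gaussian mean embeddings of the $P_j$ and using \eqref{eqrep}, we get $c_{\log}=\sum_jp_j\EZ(P_j,\overline P)$. The first claim follows from Theorem~\ref{thmballs} and Jensen's inequality. For the second, let $(X,Y)$, given $J=j$, be the coupling of $P_j$ and $\overline P$ from Theorem~\ref{thmcoupling}, and use Jensen's inequality again.
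\end{proof}

\section{Asymptotics in growing dimension}\label{secasy}

Let $(P_n)$ and $(Q_n)$ be sequences of distributions on $\HH$ such that each pair satisfies \eqref{eqmom}. This covers distributions on $\R^{d_n}$ with arbitrary dimensions $d_n$. Under dependence and moment conditions on the coordinates, the ordinary energy distance is known to detect essentially only differences in means and total variances as $d_n\to\infty$; see \cite{CZ,ZS}. The following theorem makes no assumption on the coordinates.

For independent $X_n,X_n'\sim P_n$ and $Y_n,Y_n'\sim Q_n$, put
\[
D_{n,1}=\log\|X_n-X_n'\|,\qquad D_{n,2}=\log\|Y_n-Y_n'\|,\qquad D_{n,3}=\log\|X_n-Y_n\|.
\]

\begin{theorem}\label{thmseq}
Suppose that there are constants $b_n$ such that the variables $D_{n,i}-b_n$, $n\ge1$, $1\le i\le3$, are uniformly integrable. Then the following statements are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
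\item $\EZ(P_n,Q_n)\to0$.
\item There are couplings $(X_n^*,Y_n^*)$ of $P_n$ and $Q_n$ such that, for every $\lambda>1$,
\[
\sup_B\bigl\{\PP(X_n^*\in B,\,Y_n^*\notin\lambda B)+\PP(Y_n^*\in B,\,X_n^*\notin\lambda B)\bigr\}\to0.
\]
\item For every $\lambda>1$, $\sup_B\max\{P_n(B)-Q_n(\lambda B),\,Q_n(B)-P_n(\lambda B),\,0\}\to0$.
\item The L\'evy distances between the distributions of $D_{n,1}$, $D_{n,2}$ and $D_{n,3}$ tend to zero.
\end{enumerate}
The implications {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)} hold without uniform integrability.
\end{theorem}

\begin{proof}
Theorem~\ref{thmcoupling} shows that (a) implies (b), and (b) clearly implies (c). Let $F_{n,i}$ be the distribution function of $D_{n,i}$. Then
\[
F_{n,1}(t)=\int P_n\bigl(B(a,\E^t)\bigr)\,P_n(\D a),\qquad F_{n,3}(t)=\int Q_n\bigl(B(a,\E^t)\bigr)\,P_n(\D a).
\]
Under (c), it follows for each $\lambda>1$ that $F_{n,1}(t)\le F_{n,3}(t+\log\lambda)+o(1)$ and $F_{n,3}(t)\le F_{n,1}(t+\log\lambda)+o(1)$, uniformly in $t$. Integration with respect to $Q_n(\D a)$ compares $F_{n,2}$ with $F_{n,3}$ in the same way. This proves (d).

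Assume (d). By tightness, every subsequence has a further subsequence along which the three variables $D_{n,i}-b_n$ converge in distribution, and the three limits coincide by (d). Uniform integrability gives convergence of the means. Since $\EZ(P_n,Q_n)=2\BE D_{n,3}-\BE D_{n,1}-\BE D_{n,2}$, statement (a) follows.
\end{proof}

For constant sequences, the equivalence of (a) and (b) is \eqref{eqchar}, and (d) is the interpoint-distance criterion of Maa, Pearl and Bartoszy\'nski \cite{MPB}. In general, the theorem says that one linear relation between the three mean logarithmic distances forces the three distributions of these distances to merge.

\section{Logarithmic energy distance in $L_p$-spaces}\label{seclp}

Let $(\mathbb X,\rho)$ be a complete separable metric space such that $\rho^p$ is conditionally negative definite for some $p\in(0,2]$. Every separable $L_p$-space with $1\le p\le2$ has this property. By Schoenberg's theorem \cite{Sch}, there is a map $\iota$ from $\mathbb X$ into a separable Hilbert space with $\|\iota(x)-\iota(y)\|^2=\rho(x,y)^p$. We put
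\[
\EZ(P,Q)=\frac2p\,\EZ(P\circ\iota^{-1},Q\circ\iota^{-1}).
\]
Under the analogue of \eqref{eqmom}, this is the expression \eqref{eqdef} with $\rho$ in place of the Hilbert distance. Balls and their dilates now refer to $\rho$.

\begin{theorem}\label{thmlp}
For all distributions $P,Q$ on $\mathbb X$, all balls $B$ and all $\lambda>1$,
\begin{equation}\label{eqlp}
P(B)-Q(\lambda B)\le C\,\EZ(P,Q)^{\theta(\lambda^{p/2})}.
\end{equation}
Theorem~\ref{thmcoupling} holds on $\mathbb X$ with $(1+\varepsilon)^{2/p}B$ in place of $(1+\varepsilon)B$, and $\EZ(P,Q)=0$ only if $P=Q$. If $\mathbb X$ is an infinite-dimensional separable $L_p$-space with $1\le p\le2$, the exponent in \eqref{eqlp} is the best possible for every $\lambda>1$.
\end{theorem}

\begin{proof}
The map $\iota$ is a homeomorphism onto a closed set, and $\rho(x,a)\le r$ holds if and only if $\|\iota(x)-\iota(a)\|\le r^{p/2}$. Since $p/2\le1$, all assertions but the last follow by applying Theorems~\ref{thmballs} and~\ref{thmcoupling} and Corollary~\ref{corchar} to the image measures.

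An infinite-dimensional $L_p$-space contains disjointly supported unit vectors $e_1,e_2,\ldots$. We repeat the proof of Theorem~\ref{thmsharp}, with $b$ and $\gamma$ formed from $\lambda^{p/2}$ instead of $\lambda$. We take $B=B(0,\lambda^{-1/2})=B(0,\E^{-b/p})$, and we let $P_N$ and $Q_N$ be the distributions of $\E^{V/p}e_J$ and $\E^{-V/p}e_J$. Then \eqref{eqdisc} is unchanged, and \eqref{eqmom} is checked as before, with $s^{\pm p}$ in place of $s^{\pm2}$. For $i\ne j$, we have $\|se_i-s'e_j\|^p=s^p+s'^p$, so \eqref{eqlimit} holds with the factor $1/p$ in place of $1/2$. The rest of that proof does not involve the space.
\end{proof}

\section{Remarks and open problems}\label{secopen}

Theorems~\ref{thmballs} and~\ref{thmsharp} determine the exponent for a single ball exactly. For a coupling that serves all balls, Theorems~\ref{thmcoupling} and~\ref{thmcouplingsharp} determine it only up to an absolute factor, for small $\varepsilon$. We have not optimized the constant $1/100$, and we do not know the exact exponent as a function of $\varepsilon$.

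The examples in Theorem~\ref{thmsharp} use subspaces of unbounded dimension. It would be useful to have a sharp bound in $\R^d$ that is explicit in $d$ and shows how the exponent $\theta(\lambda)$ emerges as $d$ grows.

Finally, Theorem~\ref{thmlp} covers the Banach spaces in which some positive power of the norm is conditionally negative definite. It does not decide for which other Banach spaces an inequality of the form \eqref{eqlp} holds.

\end{document}
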